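# The Nearest Diagonally Dominant Matrix: Linear Time per Digit and Limits to Parallelism

Claude

*Autonomous unpublished manuscript*

We study the sequential and parallel cost of finding the symmetric diagonally dominant matrix with non-negative diagonal that is nearest to a given $n\times n$ matrix in the Frobenius norm. If there are $m$ non-zero off-diagonal pairs, a randomized method reaches relative accuracy $\varepsilon$ in $O(n+m\log(1/\varepsilon))$ arithmetic operations, and the exact solution can be found in strongly polynomial expected time. We also determine the worst-case rate of Dykstra's algorithm. At high accuracy the problem is inherently sequential. It is P-complete, even with integer entries between 0 and 14 and at most five off-diagonal entries per row. Unconditionally, a parallel machine restricted to real arithmetic and comparisons, with polynomially many processors, needs time $\Omega(\sqrt n)$ to solve it exactly.

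KEY WORDS diagonally dominant matrices; matrix nearness; Dykstra's algorithm; coordinate descent; P-completeness

## 1. Introduction

We are concerned with the cost of solving

$$\min\{\|X-A\|_F : X\in SDD^+\}. \tag{1.1}$$

Here $DD^+$ is the cone of real $n\times n$ matrices with $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$ for every $i$, and $SDD^+$ consists of its symmetric members. The solution is denoted by $X^*$. Passing to the symmetric part of $A$ leaves $X^*$ unchanged, so we take $A$ symmetric.

The graph of $A$ has an edge $e=\{i,j\}$ for each non-zero off-diagonal pair. We write $m\ge1$ for the number of edges and $\Delta$ for the largest degree. A possibly random matrix $X$ has *accuracy* $\varepsilon\le 1/2$ if

$$\mathbb E\|X-X^*\|_F^2\le\varepsilon^2\|A-X^*\|_F^2. \tag{1.2}$$

Operation counts refer to exact arithmetic, comparisons and uniform random choices of an edge.

Problem (1.1) was introduced by Mendoza, Raydan and Tarazaga [16] as a substitute for the nearest positive semidefinite matrix [10] that needs no eigenvalues and creates no fill-in. They projected onto $DD^+$ row by row and enforced symmetry with Dykstra's algorithm. They observed that the number of cycles grows about linearly with $n$, and they proposed sparse parallel methods as a subject for further work. Variants appear in [17,23] and a statistical application in [12]. For matrix nearness problems in general see [21].

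The available rate for Dykstra's algorithm depends on angles between faces [7]. Explicit bounds follow by viewing (1.1) as a convex network flow problem (Remark 2.1). This gives $(m+n)^{1+o(1)}$ operations for high accuracy on suitably bounded data [4], and $O((m+n)^4\log n)$ operations for the exact solution [27]. We know of no earlier lower bound for (1.1). We prove the following.

- **Linear time per digit.** A randomized method reaches accuracy $\varepsilon$ in $O(n+m\log(1/\varepsilon))$ operations (Theorem 3.1). A parallel one uses $O(\sqrt\Delta\log(\Delta/\varepsilon))$ rounds and $O((m+n\sqrt\Delta)\log(\Delta/\varepsilon))$ operations (Theorem 3.2). The exact solution takes $O((m+n)(n^2+m\log n))$ expected operations (Theorem 3.3).
- **Dykstra's algorithm.** For $\Delta\geq2$ and $\varepsilon\le1/(8\Delta)$, the method of [16] needs $\Theta(\Delta\log(1/\varepsilon))$ cycles in the worst case (Theorem 4.1).
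- **P-completeness.** Deciding whether the projection changes a given diagonal entry is P-complete, already for entries in $\{0,\dots,14\}$ and $\Delta\le5$ (Theorem 5.1).
- **An unconditional lower bound.** Suppose a method branches, in each round, on polynomially many polynomial tests of polynomial degree, and returns rational functions of polynomial degree. Then it needs $\Omega(\min\{n,\log(1/\varepsilon)\}/\log n)-1$ rounds, even for $\Delta=4$ (Theorem 5.2).

The last two results reverse the comparison that motivated (1.1). On matrices of bounded norm, the nearest positive semidefinite matrix can be approximated to $b$ digits in parallel time polylogarithmic in $n$ and $b$ (Remark 5.1). Its inexpensive substitute cannot.

The algorithms specialize known schemes: random coordinate descent [19,24], Katyusha acceleration [1], and variable fixing in the manner of Tardos [25]. Our contribution there is to show that (1.1) has formulations on which these schemes attain the stated costs.

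The lower bounds rest on two new constructions. The first uses Cook's lexicographically first independent set [5] and the link between independent sets and complementarity [22]. The second produces exponentially many oscillations along a line, as [15] and [26] do for other problems. The passage from oscillations to parallel time follows Mulmuley [18].

Section 2 gives the optimality conditions and Section 3 the algorithms. Section 4 treats Dykstra's algorithm, Section 5 contains the lower bounds, and Section 6 has some concluding remarks.

## 2. Optimality conditions

For an edge $e=\{i,j\}$ put $w_e=|a_{ij}|$ and $\sigma_e=\operatorname{sign}a_{ij}$. We write $t_+=\max\{t,0\}$ and $|\cdot|$ for the Euclidean norm. For $u\in\mathbb R^n$ let $f=\psi+H$, where

$$\psi(u)=\sum_i(u_i^2+a_{ii}u_i),\qquad H=\sum_eH_e,\qquad H_e(u)=\tfrac12(w_e-u_i-u_j)_+^2 .$$

**Lemma 2.1.** *The function $f$ has a unique minimizer $u^*$ on $u\ge0$. It is characterized by*

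$$u_i\ge0,\qquad s_i:=a_{ii}+2u_i-\sum_{e=\{i,j\}}(w_e-u_i-u_j)_+\ge0,\qquad u_is_i=0. \tag{2.1}$$

*The matrix $X^*$ has no fill-in, and*

$$x^*_{ii}=a_{ii}+2u_i^*,\qquad x^*_{ij}=\sigma_e(w_e-u^*_i-u^*_j)_+ . \tag{2.2}$$

*Moreover, $f(0)-f(u^*)=\frac14\|A-X^*\|_F^2$, and $f(u)-f(u^*)\ge|u-u^*|^2$ for $u\ge0$.*

*Proof.* Attach the multiplier $2u_i$ to the constraint of row $i$. The Lagrangian is

$$\tfrac12\sum_i(x_{ii}-a_{ii})^2+\sum_{i<j}(x_{ij}-a_{ij})^2+\sum_i2u_i\Big(\sum_{j\ne i}|x_{ij}|-x_{ii}\Big).$$

Minimizing entry by entry gives the formulas (2.2), with $u$ in place of $u^*$, and the value $2(f(0)-f(u))$. The identity matrix is strictly feasible, so there is no duality gap. Finally, $s_i=\partial f/\partial u_i$, and $f(u)-|u|^2$ is convex. ∎

For example,

$$A=\begin{pmatrix}0&5&5\\5&0&0\\5&0&0\end{pmatrix}\quad\text{gives}\quad u^*=(2,1,1),\qquad X^*=\begin{pmatrix}4&2&2\\2&2&0\\2&0&2\end{pmatrix}.$$

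We also need a primal formulation. For $v\in\mathbb R^m$ with $v\ge0$, let $t_i=\sum_{e\ni i}v_e$. Let $X(v)$ have the entries $\sigma_ev_e$ on the edges, $\max\{a_{ii},t_i\}$ on the diagonal, and zeros elsewhere. Then $X(v)\in SDD^+$, and

$$F(v):=\tfrac12\|X(v)-A\|_F^2=\sum_e(v_e-w_e)^2+\tfrac12\sum_i(t_i-a_{ii})_+^2 .$$

By Lemma 2.1, $X^*=X(v^*)$ with $v_e^*=|x^*_{ij}|$. Since $X^*$ is a projection onto a convex set,

$$\|X(v)-X^*\|_F^2\le2\big(F(v)-F(v^*)\big). \tag{2.3}$$

**Lemma 2.2.** *A vector $v^0\ge0$ with $F(v^0)\le2F(v^*)$ can be found in $O(n+m)$ operations.*

*Proof.* Let $Y$ be the projection of $A$ onto $DD^+$. In row $i$ it adds a threshold $\eta_i\ge0$ to the diagonal and replaces each $w_e$ by $(w_e-\eta_i)_+$, keeping signs [16]. The threshold is zero or the root of the monotone equation $a_{ii}+\eta=\sum_{e\ni i}(w_e-\eta)_+$. Repeated median selection finds it in linear time [3].

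Take $v^0_e=\min\{|y_{ij}|,|y_{ji}|\}$. Then $(t_i-a_{ii})_+\le\eta_i$ and $(w_e-v_e^0)^2\le(a_{ij}-y_{ij})^2+(a_{ji}-y_{ji})^2$. Hence $F(v^0)\le\|A-Y\|_F^2\le\|A-X^*\|_F^2$. ∎

**Remark 2.1.** Take two copies $i',i''$ of each index. For each edge introduce the arcs $i'\to j''$ and $j'\to i''$, each with cost $(v-w_e)^2$. Charge $\frac12(t-a_{ii})_+^2$ for the total flow $t$ through each copy. By strict convexity the optimal flow is symmetric, and so it equals $v^*$.

## 3. Three algorithms

### 3.1. Linear time per digit

The Hessian of $F$ can have condition number of order $\Delta$. Its curvature along any one coordinate, however, lies between 2 and 4. This suggests updating one symmetric pair of entries at a time.

**Algorithm 3.1.** *Given $v\ge0$, compute the sums $t_i$ and repeat:*

- Step 1. Choose an edge $e=\{i,j\}$ uniformly at random.
- Step 2. Replace $v_e$ by $\left(\dfrac{v_e+w_e}2-\dfrac{(t_i-a_{ii})_++(t_j-a_{jj})_+}4\right)_+$.
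- Step 3. Update $t_i$ and $t_j$.

**Theorem 3.1.** *Each iteration costs $O(1)$ operations and multiplies the expectation of $F(v)-F(v^*)$ by at most $1-1/(2m)$. Started from $v^0$, the matrix $X(v)\in SDD^+$ has accuracy $\varepsilon$ after $\lceil4m\ln(1/\varepsilon)\rceil$ iterations.*

*Proof.* Changing $v_e$ by $d_e$ changes $F$ by at most $d_e\,\partial_eF(v)+2d_e^2$. Step 2 minimizes this bound subject to $v_e+d_e\ge0$. Compare it with the admissible choice $d_e=(v^*_e-v_e)/2$. The expected change of $F$ is then at most

$$\frac1{2m}\Big(\langle\nabla F(v),v^*-v\rangle+|v^*-v|^2\Big)\le\frac1{2m}\big(F(v^*)-F(v)\big),$$

because $F(v)-|v|^2$ is convex. The last assertion follows from Lemma 2.2 and (2.3). ∎

### 3.2. A parallel version

By a *round* we mean here a set of independent evaluations on edges and rows, together with one sum per row. Put $\Lambda=2\Delta$, $\tau=1/(2\sqrt\Lambda)$ and $k=\lceil16m/\sqrt\Lambda\,\rceil$.

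**Algorithm 3.2.** *Given $\bar u\ge0$, compute $\nabla H(\bar u)$ and set $y=z=\bar u$. Perform the following $\lceil3/\tau\rceil$ times, and return $y$.*

- Step 1. Set $\xi=\tau z+\frac\tau4\bar u+(1-\frac{5\tau}4)y$.
- Step 2. Draw $k$ edges independently and uniformly. Summing over them, set $g=\nabla H(\bar u)+\frac mk\sum\big(\nabla H_e(\xi)-\nabla H_e(\bar u)\big)$.
- Step 3. Set $z_i'=(z_i-2\tau(g_i+a_{ii}))_+/(1+4\tau)$ and $y'=\xi+\tau(z'-z)$. Replace $y,z$ by $y',z'$.

**Theorem 3.2.** *One call takes $O(\sqrt\Delta)$ rounds and $O(m+n\sqrt\Delta)$ operations, and at least halves the expectation of $f-f(u^*)$. Let $u$ be the result of $\lceil\log_2(\Delta(\Delta+1)/\varepsilon^2)\rceil$ successive calls, starting from $0$. Then $X(v)$, with $v_e=(w_e-u_i-u_j)_+$, has accuracy $\varepsilon$.*

*Proof.* The costs are immediate. The gradients of $H_e$ and $H$ have Lipschitz constants $2$ and $\Lambda$. Let $\Gamma=H(\bar u)-H(\xi)-\langle\nabla H(\xi),\bar u-\xi\rangle$. Conditionally on the past, $\mathbb Eg=\nabla H(\xi)$ and

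$$\mathbb E|g-\nabla H(\xi)|^2\le\frac mk\sum_e|\nabla H_e(\xi)-\nabla H_e(\bar u)|^2\le\frac{4m}k\Gamma\le\frac{\Lambda\tau}2\Gamma .$$

We combine this with three inequalities. First, smoothness, Young's inequality and $\Lambda\tau^2=\frac14$ give

$$H(y')\le H(\xi)+\tau\langle g,z'-z\rangle+\tfrac14|z'-z|^2+\tfrac1{2\Lambda}|g-\nabla H(\xi)|^2 .$$

Second, $z'$ minimizes $\tau\langle g,\zeta\rangle+\tau\psi(\zeta)+\frac14|\zeta-z|^2$ on $\zeta\ge0$. Therefore

$$\tau\langle g,z'-u^*\rangle+\tau\psi(z')+\tfrac14|z'-z|^2+(\tau+\tfrac14)|z'-u^*|^2\le\tau\psi(u^*)+\tfrac14|z-u^*|^2 .$$

Third, Step 1 and convexity give

$$H(\xi)+\tau\langle\nabla H(\xi),u^*-z\rangle\le\tau H(u^*)+\tfrac\tau4(H(\bar u)-\Gamma)+(1-\tfrac{5\tau}4)H(y).$$

Now use the convexity of $\psi$ at $y'=\tau z'+\frac\tau4\bar u+(1-\frac{5\tau}4)y$ and take expectations. The terms in $\Gamma$ cancel. Put $\Phi=f(y)-f(u^*)+(\tau+\frac14)|z-u^*|^2$. Since $\frac14\le(1-\tau)(\tau+\frac14)$, we obtain

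$$\mathbb E\Phi'\le(1-\tau)\Phi+\tfrac\tau4\big(f(\bar u)-f(u^*)\big).$$

Initially $\Phi\le2(f(\bar u)-f(u^*))$ by Lemma 2.1. As $2e^{-3}+\frac14<\frac12$, the halving follows.

The vertex-edge incidence matrix has squared norm at most $\Lambda$. Hence

$$\|X(v)-X^*\|_F^2\le(2+\Lambda)|v-v^*|^2\le(2+\Lambda)\Lambda|u-u^*|^2 ,$$

and Lemma 2.1 completes the proof. ∎

### 3.3. Exact solution

Let $\mathbf e_i$ denote the coordinate vectors. We use the $N=m+n$ generators [2]

$$W_i=\mathbf e_i\mathbf e_i^T,\qquad W_e=(\mathbf e_i+\sigma_e\mathbf e_j)(\mathbf e_i+\sigma_e\mathbf e_j)^T .$$

A symmetric matrix $C$ without fill-in has a unique expansion $C=\sum_kc_kW_k$, and

$$\|C\|_F\le2N\|c\|_\infty,\qquad\|c\|_\infty\le\sqrt N\,\|C\|_F . \tag{3.1}$$

The coefficient vector $c^*$ of $X^*$ is non-negative. The residual $A-X^*$ is orthogonal to each $W_k$ with $c_k^*>0$.

**Algorithm 3.3.** *Start with $S=\emptyset$.*

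- Step 1. Project $A$ onto the span of $\{W_k:k\in S\}$, obtaining $X^\circ=\sum_kc^\circ_kW_k$.
- Step 2. If $c^\circ\ge0$ and $\langle A-X^\circ,W_k\rangle\le0$ for all $k$, return $X^\circ$. Otherwise, if $|S|=N$, restart.
- Step 3. Run $\lceil2m\ln(128N^7)\rceil$ iterations of Algorithm 3.1 from $v_e=(c_e^\circ)_+$. Expand the resulting $X(v)$ as $\sum_k c_kW_k$.
- Step 4. Add to $S$ an index $k\notin S$ with the largest $c_k$, and go to Step 1.

**Theorem 3.3.** *Algorithm 3.3 returns $X^*$ after $O((m+n)(n^2+m\log n))$ expected operations, whatever the magnitudes of the entries.*

*Proof.* Step 2 tests the optimality conditions for projecting onto the cone generated by the $W_k$. That cone contains $X^*$ and lies in $SDD^+$, so the output is correct.

Suppose that $S\subseteq\operatorname{supp}c^*$, and let $\mu=\max_{k\notin S}c_k^*$. Then $X^\circ$ is also the projection of $X^*$ onto the span, so $\|X^\circ-X^*\|_F\le2N\mu$. If $\mu=0$, the algorithm stops.

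Otherwise put $Y=\sum_k(c_k^\circ)_+W_k$. By (3.1), $\|Y-X^*\|_F\le4N^{5/2}\mu$. Since $A-X^*$ is orthogonal to $Y-X^*$, Step 3 starts with

$$F(v)-F(v^*)\le\tfrac12\|Y-X^*\|_F^2\le8N^5\mu^2 .$$

By Theorem 3.1, (2.3), (3.1) and Markov's inequality, it ends with $\|c-c^*\|_\infty<\mu/2$ with probability at least $1-1/(2N)$. In that case the index added belongs to $\operatorname{supp}c^*$. Each start therefore succeeds with probability at least $1/2$, within $N+1$ passes.

It remains to implement Step 1. Put $u_i=(x^\circ_{ii}-a_{ii})/2$. The normal equations are

- $u_i=0$ for $i\in S$;
- $c_e^\circ=w_e-u_i-u_j$ for $e\in S$;
- $a_{ii}+2u_i=\sum_{e\in S,\,e\ni i}c^\circ_e$ for $i\notin S$.

They reduce to a system in a principal submatrix of $2I+\sum_{e\in S}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T$. Enlarging $S$ adds a rank-one term or deletes a row and a column. The inverse can thus be updated in $O(n^2)$ operations. ∎

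For rational data the intermediate numbers have polynomial length, since they come from these linear systems and from polynomially many additions and halvings.

## 4. The rate of Dykstra's algorithm

Let $\Pi$ be the projection onto $DD^+$. After the increments are eliminated, Algorithm 3.1 of [16] reads

$$K_1=0,\qquad G_j=\Pi(A+K_j),\qquad K_{j+1}=K_j-\tfrac12(G_j-G_j^T). \tag{4.1}$$

The matrices $K_j$ are skew-symmetric and supported on the edges. On the space of such matrices, (4.1) is gradient descent with unit step for the convex function $\varphi(K)=\frac12\|\Pi(A+K)\|_F^2$, whose gradient is non-expansive. Dual interpretations of this kind go back to [8].

**Lemma 4.1.** *The set $\mathcal M$ of minimizers of $\varphi$ is non-empty, and $\operatorname{dist}_F(K,\mathcal M)^2\le8\Delta\,(\varphi(K)-\min\varphi)$.*

*Proof.* For $e=\{i,j\}$ with $i<j$, put $k_e=\sigma_eK_{ij}$. The norm $\|\Pi(Z)\|_F$ is the distance from $Z$ to the polar cone, which consists of the matrices with $-z_{ii}\ge\max_{j\ne i}|z_{ij}|$. Hence

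$$\varphi(K)=\min_{y\ge0}\Big\{\tfrac12\sum_i(a_{ii}+y_i)^2+\sum_e\varphi_e(k_e,y)\Big\},$$

where $2\varphi_e(k,y)$ is the sum of the squared distances from $k$ to the intervals $[-w_e-y_i,-w_e+y_i]$ and $[w_e-y_j,w_e+y_j]$.

Let $J_e(y)$ be the set of minimizers of $\varphi_e(\cdot,y)$. It is the intersection of the two intervals if they meet, and otherwise the midpoint $c=(y_i-y_j)/2$ of the gap. In both cases its endpoints are

$$\max\{-w_e-y_i,\min\{c,w_e-y_j\}\}\quad\text{and}\quad\min\{w_e+y_j,\max\{c,y_i-w_e\}\}.$$

These are 1-Lipschitz functions of $(y_i,y_j)$ in the maximum norm. Also,

$$\varphi_e(k,y)\ge\gamma^2+\tfrac12\operatorname{dist}(k,J_e(y))^2,\qquad\gamma=\big(w_e-\tfrac12(y_i+y_j)\big)_+ ,$$

with equality on $J_e(y)$. Indeed, if the intervals meet, the distance to their intersection is the larger of the two distances. If they do not, and $t=|k-c|$, then $2\varphi_e\ge(\gamma+t)^2+(\gamma-t)_+^2\ge2\gamma^2+t^2$.

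Minimizing over $K$ for fixed $y$ therefore gives $2f(y/2)$ plus a constant. So $\mathcal M$ is the product of the intervals $J_e(y^*)$, where $y^*=2u^*$. If $y$ attains the minimum for $K$, Lemma 2.1 gives

$$\varphi(K)-\min\varphi\ge\tfrac12\sum_e\operatorname{dist}(k_e,J_e(y))^2+\tfrac12|y-y^*|^2 .$$

On the other hand,

$$\operatorname{dist}_F(K,\mathcal M)^2=2\sum_e\operatorname{dist}(k_e,J_e(y^*))^2\le4\sum_e\operatorname{dist}(k_e,J_e(y))^2+4\Delta|y-y^*|^2 .$$

The two inequalities prove the lemma. ∎

**Theorem 4.1.** *For every $A$,*

$$\|G_j-X^*\|_F^2\le\Big(1-\frac1{16\Delta}\Big)^{j-1}\|A-X^*\|_F^2 .$$

*For each $\Delta\ge2$ there is a matrix of order $2\Delta$ and largest degree $\Delta$ with*

$$\|G_j-X^*\|_F^2\ge\frac1{8\Delta}\Big(1+\frac1\Delta\Big)^{-2(j-1)}\|A-X^*\|_F^2 .$$

*Proof.* Convexity and Lemma 4.1 give $\|\nabla\varphi\|_F^2\ge(\varphi-\min\varphi)/(8\Delta)$. A unit step decreases $\varphi$ by at least $\frac12\|\nabla\varphi\|_F^2$. Thus $\varphi-\min\varphi$ contracts by the factor $1-1/(16\Delta)$.

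For $K^*\in\mathcal M$, the matrix $\Pi(A+K^*)$ is symmetric. It is then the point of $SDD^+$ nearest to $A+K^*$, which is $X^*$. The convex function $\frac12\|\Pi(\cdot)\|_F^2$ has the non-expansive gradient $\Pi$, so

$$\varphi(K_j)-\min\varphi\ge\langle X^*,K_j-K^*\rangle+\tfrac12\|G_j-X^*\|_F^2 .$$

The inner product vanishes. Since $2(\varphi(0)-\min\varphi)\le\|A\|_F^2-\|X^*\|_F^2=\|A-X^*\|_F^2$, the upper bound follows.

For the lower bound take $A=\begin{pmatrix}0&J\\J&I\end{pmatrix}$, where $J$ is the $\Delta\times\Delta$ matrix of ones. Suppose that the upper right block of $K_j$ is $k_jJ$, with $0\le k_j\le\frac12$. The off-diagonal blocks of $G_j$ are then $\frac{1+k_j}{\Delta+1}J$ and $\frac{2-k_j}{\Delta+1}J$, and every row is dominant with equality. By induction, $\frac12-k_j=\frac12(1+1/\Delta)^{-(j-1)}$. Consequently,

$$\|G_j-X^*\|_F^2=\frac{\Delta^2}{2(\Delta+1)}\Big(1+\frac1\Delta\Big)^{-2(j-1)} .$$

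Compare this with $\|A-X^*\|_F^2\le\|A\|_F^2=2\Delta^2+\Delta$. ∎

This is consistent with the growth observed in [16]. For matrices with order $n^2$ entries and $\varepsilon\le1/(8n)$, Dykstra's algorithm may need order $n^3\log(1/\varepsilon)$ operations. Algorithm 3.1 of Section 3 needs $O(n^2\log(1/\varepsilon))$.

## 5. Limits to parallelism

Suppose that all edges have the same weight $w$, and that $u_i+u_j\le w$ on every edge. If $d_i$ is the degree of $i$, the quantity in (2.1) becomes

$$s_i=a_{ii}-wd_i+(2+d_i)u_i+\sum_{j\sim i}u_j . \tag{5.1}$$

A positive multiplier thus pushes the multipliers of its neighbours towards zero. Both constructions use this effect on a sequence of decreasing scales.

### 5.1. P-completeness

**Theorem 5.1.** *Consider symmetric matrices with entries in $\{0,\dots,14\}$ and $\Delta\le5$. Deciding whether $x^*_{ii}>a_{ii}$ for a given $i$ is P-complete under logarithmic-space reductions. For every fixed $\alpha>0$, computing $X^*$ with Frobenius error at most $2^{-n^\alpha}$ is P-hard.*

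*Proof.* The problem is in P, because convex quadratic programs with rational data can be solved exactly in polynomial time [13].

Evaluating a Boolean circuit is P-complete [14]. We may assume that the gates are numbered $1,\dots,g$, that each is the NOR of at most two distinct earlier gates, and that each feeds at most two gates. A gate without inputs is true. The restriction on fan-out is achieved by inserting trees of double negations.

*The matrix.* Take a vertex for each gate and an edge for each wire. Attach to gate $i$ its own path $i_1,\dots,i_k$ of $k=2i+1$ new vertices, with $i_1$ adjacent to $i$. Give every edge the entry 3. Put $3d_i-1$ on the diagonal at gate $i$, put 1 at $i_1$, and put 0 at the other path vertices. Since $d_i\le5$, the entries are as stated. The construction uses logarithmic space.

*The paths.* We exhibit a solution of (2.1). On the path of gate $i$ write $u_{i_t}=1+z_t$. By (5.1), the equations $s_{i_t}=0$ are

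$$Mz=-u_i\mathbf e_1-\mathbf e_k ,$$

where $M$ is tridiagonal, with off-diagonal entries 1 and diagonal $(4,\dots,4,3)$. Its determinant $T_k$ satisfies $T_0=1$, $T_1=3$ and $T_k=4T_{k-1}-T_{k-2}$. Hence $3T_{k-1}\le T_k\le4T_{k-1}$. Since $k$ is odd, Cramer's rule gives

$$z_1=-\theta_iu_i-\beta_i,\qquad\theta_i=T_{k-1}/T_k\le\tfrac13,\qquad\beta_i=1/T_k .$$

If $0\le u_i\le1$, the equation at a largest $|z_t|$ shows that $\|z\|_\infty\le\frac12$. All multipliers then lie in $[0,\frac32]$, which justifies the use of (5.1).

*The gates.* Substituting $z_1$ in (5.1), we find

$$s_i=(2+d_i-\theta_i)u_i+\sum_{\text{gates }j\sim i}u_j-\beta_i .$$

Set $u_i=\beta_i/(2+d_i-\theta_i)$ if gate $i$ is true, and $u_i=0$ if it is false. Every gate adjacent to a true gate is false, so $s_i=0$ at true gates. A false gate $i$ has a true input $j<i$. Since $\beta_j\ge9\beta_i$, we have $u_j\ge\beta_j/7>\beta_i$, and so $s_i>0$.

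Thus (2.1) holds. By (2.2), $x^*_{ii}-a_{ii}$ is zero at false gates and at least $\frac27\,4^{-(2g+1)}$ at true gates. This proves the first assertion. For the second, append zero rows and columns until $n^\alpha\ge4g+6$. ∎

Unless P = NC, therefore, no algorithm with polynomially many processors computes $b$ digits of $X^*$ in time polylogarithmic in $n$ and $b$.

The size of the entries is significant. Maximum flow is P-complete with exponentially large capacities [9], but lies in randomized NC when the capacities are small [11]. By Remark 2.1, flows with convex piecewise quadratic costs are P-hard already with bounded data.

### 5.2. An unconditional lower bound

A *$(P,D)$-method with $R$ rounds* is a decision tree of depth $R$, with $P,D\ge1$, of the following kind.

- Each internal node branches on the signs of at most $P$ polynomials of degree at most $D$ in the entries of $A$.
- Each leaf returns a matrix of rational functions of $A$. Their numerators and denominators have degree at most $D$, and the denominators do not vanish on inputs reaching that leaf.

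A randomized method is a probability distribution on such trees. All other computation is free.

This model covers much more than first-order iterations. The generalized Hessians of $f$ depend only on the signs of linear tests. It therefore includes active set and semismooth Newton methods on $f$, with unit steps or backtracking, and with exact linear solves at no cost.

We first construct a line of matrices along which one entry of $X^*$ oscillates exponentially often. Fix $L\ge1$. The graph has vertices $c_0,\dots,c_L$ and $p_\ell,q_\ell,r_\ell$ for $0\le\ell<L$. Its edges form the pentagons

$$c_\ell-p_\ell-c_{\ell+1}-r_\ell-q_\ell-c_\ell .$$

Let $B_\ell=2^{-9\ell}$. For a parameter $t\in[0,1]$ define

$$b(c_0)=t,\qquad b(c_\ell)=B_\ell\ \ (\ell\ge1),\qquad b(q_\ell)=B_\ell/8,\qquad b(p_\ell)=b(r_\ell)=B_\ell/64 .$$

Let $A(t)$ have the entry 1 on each edge and the diagonal entries $d_i-b(i)$. Its order is $4L+1$, and $\Delta\le4$. Adding $\operatorname{diag}(b)$ makes it diagonally dominant, so $\|A(t)-X^*\|_F^2\le|b|^2\le2$.

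**Lemma 5.1.** *There are $2^L+1$ increasing values of $t$ at which the multiplier $u^*(c_L)$ is alternately zero and at least $B_L/8$.*

*Proof.* Consider the minimizer on $u\ge0$ of the strictly convex quadratic whose gradient is (5.1), with $w=1$. It satisfies

$$(2+d_i)\,u(i)=\Big(b(i)-\sum_{j\sim i}u(j)\Big)_+ . \tag{5.2}$$

Hence $0\le u(i)\le b(i)/2\le\frac12$. So (5.1) is valid and this minimizer is $u^*$. It depends continuously on $t$, by (2.2) and the continuity of the projection.

Call $c_\ell$ *low* if $u(c_\ell)=0$, and *high* if $u(c_\ell)\ge B_\ell/8$. Write $B=B_\ell$, so that $b(c_{\ell+1})=B/512$. We apply (5.2), with $u(i)\le b(i)$, in three cases.

1. If $c_\ell$ is low, then $4u(p_\ell)\ge B/64-B/512$. Thus $u(p_\ell)\ge b(c_{\ell+1})$, and $c_{\ell+1}$ is low.
2. If $c_\ell$ is high, then $u(q_\ell)=0$ and $4u(r_\ell)\ge B/64-B/512$. Again $c_{\ell+1}$ is low.
3. If $u(c_\ell)=B/64$, then $u(p_\ell)=0$ and $4u(q_\ell)\ge B/8-2B/64$. Thus $u(q_\ell)\ge b(r_\ell)$ and $u(r_\ell)=0$. It follows that $6u(c_{\ell+1})\ge B_{\ell+1}(1-\frac18-\frac1{64})$, so $c_{\ell+1}$ is high.

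The vertex $c_0$ is low at $t=0$. By the last estimate in case 3, it is high at $t=1$.

Suppose that $c_\ell$ is alternately low and high at $2^\ell+1$ increasing values of $t$. At all of them $c_{\ell+1}$ is low. Between two consecutive values, case 3 occurs by continuity, and there $c_{\ell+1}$ is high. This gives $2^{\ell+1}+1$ alternating values and completes the induction. ∎

**Theorem 5.2.** *Let $L\ge1$, $n\ge4L+1$ and $0\le\varepsilon\le2^{-9L-5}$. Suppose that a randomized $(P,D)$-method with $R$ rounds has accuracy $\varepsilon$ on all symmetric matrices of order $n$ with $\Delta\le4$ and entries in $[0,4]$. Then*

$$R+1\ge\frac{L-1}{\log_2(2PD+1)} .$$

*The same holds if (1.2) is replaced by $\mathbb E\|X-X^*\|_F^2\le2\varepsilon^2$.*

*Proof.* Apply the method to $A(t)$, padded with zeros. Under either hypothesis the mean square error is at most $2\varepsilon^2$. By Markov's inequality, the error is less than $B_L/8$ with probability at least $7/8$.

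Compare the computed diagonal entry at $c_L$ with the corresponding entry of $A$ plus $B_L/8$. By (2.2), this decides whether $c_L$ is low or high whenever the error is less than $B_L/8$. Some tree therefore decides correctly at a fraction at least $7/8$ of the $M=2^L+1$ values in Lemma 5.1.

On the line, each test is a polynomial in $t$ of degree at most $D$. One round splits an interval into at most $2PD+1$ points and intervals on which all signs are constant. The final comparison causes one further such splitting. The decision is thus constant on each of $C\le(2PD+1)^{R+1}$ pieces.

A constant decision is correct at no more than $(k+1)/2$ of any $k$ consecutive alternating values. Hence $(M+C)/2\ge7M/8$, and $C\ge2^{L-1}$. ∎

**Corollary 5.1.** *Consider a parallel machine with $P$ processors whose only access to real data is through $+,-,\times,\div$ and comparisons. If it attains the accuracy of Theorem 5.2 in $T$ steps, then*

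$$(T+1)(T+\log_2P+3)\ge L-1 .$$

*In particular, with at most $2^{\sqrt n}$ processors, computing $X^*$ exactly takes $\Omega(\sqrt n)$ steps.*

*Proof.* Once the outcomes of the comparisons are fixed, each register holds a rational function with numerator and denominator of degree at most $2^T$. Its sign is that of their product. Apply Theorem 5.2 with $R=T$ and $D=2^{T+1}$. For the exact problem take $L=\lfloor(n-1)/4\rfloor$. ∎

**Remark 5.1.**

- The nearest positive semidefinite matrix to $A$ is $(A+(A^2)^{1/2})/2$ [10]. For $k\ge5$, Newman [20] gives a rational function of degree $k$ within $3e^{-\sqrt k}$ of $|x|$ on $[-1,1]$. So for $\|A\|_2\le8$, which includes every $A(t)$, absolute error $\varepsilon$ is attained with $R=0$ and $D=O(n\log^2(n/\varepsilon))$. Parallel matrix inversion [6] evaluates this formula in time polylogarithmic in $n$ and $\log(1/\varepsilon)$. For (1.1), the choice $R=0$ forces $D\ge2^{L-3}$ when $L\geq2$.
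- For bounded $\Delta$, Theorem 3.2 uses $O(\log(1/\varepsilon))$ rounds. Theorem 5.2 shows that, down to $\varepsilon=2^{-\Theta(n)}$, a method with polynomial $P$ and $D$ can save at most a factor $O(\log n)$ in the worst case. Exact Newton steps are no exception.

## 6. Concluding remarks

Each further digit of the nearest diagonally dominant matrix costs a constant number of passes over the non-zero entries. In the worst case the digits have to be obtained in sequence, a logarithmic number at a time, in the model of Section 5.2. The rows of a single Dykstra cycle are independent, but the whole projection can evaluate an arbitrary Boolean circuit.

Our lower bounds concern high accuracy. They do not restrict parallel computation with a fixed number of digits. Our upper bounds are operation counts, and we have not tested the algorithms in floating point arithmetic.

Two questions remain open here. One is whether the bound of Theorem 3.1 can be attained deterministically. The other is whether the factor $\sqrt\Delta$ in the number of rounds can be reduced while the work stays nearly linear.
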